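# The Probability of Irreparability in Gaussian Counterfactual Problems with Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the leader of a linear bilevel problem can rotate the follower's constraints, the problem may have no solution, even after every small perturbation. We determine how often this happens in a random model of counterfactual explanations. The follower has $q$ variables and $m$ mutable constraints with independent standard Gaussian coefficients. The leader seeks the least change of these constraints, in Frobenius norm, that makes a prescribed point optimal. If the $m$ constraints are binding at that point, the probability that no least change exists is $\frac12\mathbb P(\mathrm{Bin}(m,\frac12)<q)+o(1)$ as $q\to\infty$, uniformly in $m$. It thus tends to $\frac12$ if $\limsup m/q<2$ and to $0$ if $\liminf m/q>2$. For general mutable right-hand sides, the limit is again $\frac12$ if $m=o(q)$, or if $m=O(q)$ and the smallest slack tends to infinity. Almost every instance without a solution is irreparable under small Lipschitz perturbations of the leader's objective and of the mutable constraints, combined with small changes of the follower's cost vector.

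*2020 Mathematics Subject Classification.* Primary 90C31, 90C26; Secondary 60B20, 90C05.

*Key words and phrases.* Bilevel optimization, Existence of solutions, Counterfactual explanations, Random linear programs, Smallest singular value.

## 1. INTRODUCTION

In bilevel optimization, a leader decides while anticipating the optimal reaction of a follower (Dempe 2002). If both levels are linear and the leader only translates the follower's constraints, every feasible and bounded problem has a solution. Daniilidis et al. (2026) showed that this fails persistently once the leader can *rotate* the constraints. They call a problem *irreparable* if it has no solution after any sufficiently small perturbation from a given class, and they construct examples with at most two variables at each level. They also note that their continuity results do not say what is typical in the space of problem data.

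We answer that question for a model of counterfactual explanations, the application that motivates their work. Let $A\in\mathbb R^{m\times q}$, $b\in\mathbb R^m$, and a unit vector $e\in\mathbb R^q$ be given. We place the desired response at the origin and collect the immutable constraints in a polytope $Y$ with $0\in\operatorname{int}Y$. The leader chooses $x=(x^A,x^b)\in\mathbb R^{m\times q}\times\mathbb R^m$ and solves

$$\min_x\ \|x\|^2\quad\text{s.t.}\quad 0\in S_e(x):=\operatorname{argmin}_y\{e^\top y:\ y\in Y,\ (A+x^A)y\le b+x^b\}.\tag{1}$$

All norms are Euclidean or Frobenius norms. If $b=0$, the mutable constraints are binding at the target. Changing $b$ is then useless, and the leader only rotates hyperplanes about the target. For $m=q$, this asks for the least rotation that makes a given nondegenerate vertex optimal.

Problem (1) is a weak counterfactual explanation problem in the sense of Kurtz et al. (2026), who already give an instance with an unattained infimum; see also Lefebvre and Schmidt (2026). Chan and Kaw (2020) study a related inverse problem and observe that it can make constraints trivial. Jongen and Shikhman (2012) describe generic bilevel feasible sets for a scalar leader, and Jiang et al. (2026) show that failures of lower-level regularity can survive perturbations. In a different field, de Silva and Lim (2008) found that best low-rank tensor approximations can fail to exist on sets of positive volume. We know of no earlier computation of the probability of non-attainment for a random bilevel problem of growing dimension.

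We contribute the following.

- (i) In Sections 2 and 3, we characterize the solvability of (1). For a standard Gaussian matrix $A$, almost every unsolvable instance is irreparable, and a short symmetry argument bounds the probability of this event by $\frac12$.
- (ii) Our main result, Theorem 5.1, is a sharp lower bound for Gaussian $A$ and $b=0$. As $q\to\infty$, uniformly in $m$, the probability of irreparability equals one half of the probability that the target is not optimal to begin with, up to $o(1)$. This gives a transition at $m=2q$, including its critical window.
- (iii) Theorem 5.4 gives the limit $\frac12$ for general deterministic $b$ if there are few constraints or if the slacks are large.

The difficulty in (ii) and (iii) is that (1) is nonconvex, so a solution could appear far from the natural candidate. In Section 4, we control all such solutions by removing a single Gaussian coordinate from $A$ and computing the resulting likelihood ratio. Section 6 lists what remains open.

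## 2. A CRITERION FOR THE EXISTENCE OF SOLUTIONS AND A FIRST EXAMPLE

This section is deterministic. We write $a_i^\top$ for the rows of $A$, $M_I$ for the submatrix of $M$ with rows in $I\subseteq[m]$, and $t_+=\max\{t,0\}$. On the compact set $\Lambda:=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \|\lambda\|=1\}$, define

$$c(\lambda):=\sum_{i\in[m]}(-b_i)_+^2+\sum_{i\in\operatorname{supp}\lambda}(b_i)_+^2,$$

$$H_M(\lambda):=c(\lambda)+\|M^\top\lambda\|^2,\qquad U(\lambda):=H_A(\lambda)-(-\lambda^\top Ae)_+^2 .$$

These functions are lower semicontinuous and thus attain their minima. Let $\gamma$ be the infimum of (1).

The next proof uses the rank-one correction familiar from total least squares (Golub and Van Loan 1980; Amaral and Barahona 2005). For $b=0$, the square root of $\min H_A$ is a distance to infeasibility in the sense of Renegar (1995).

**Proposition 2.1.** *Problem (1) is feasible and $\gamma=\min_\Lambda U$. It has a solution if and only if some minimizer $\lambda$ of $U$ satisfies $\lambda^\top Ae<0$. If it has no solution, then $U$ and $H_A$ have the same minimum and the same minimizers.*

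*Proof.* Put $B=A+x^A$ and $\beta=b+x^b$. Since $0\in\operatorname{int}Y$ and $e\neq0$, linear programming duality shows that $0\in S_e(x)$ if and only if there are $\lambda\in\Lambda$ and $t>0$ with

$$B^\top\lambda=-te,\qquad \beta\ge0,\qquad \beta_i=0\ \text{ for } i\in\operatorname{supp}\lambda .\tag{2}$$

The follower's multiplier vector is then $\lambda/t$. For fixed $(\lambda,t)$, the least value of $\|x\|^2$ subject to (2) is

$$c(\lambda)+\|A^\top\lambda+te\|^2=H_A(\lambda)+2t\,\lambda^\top Ae+t^2,\tag{3}$$

and it is attained with $x^A=-\lambda(A^\top\lambda+te)^\top$. The infimum of (3) over $t>0$ is $U(\lambda)$. It is attained exactly when $\lambda^\top Ae<0$. This proves the first two assertions.

If there is no solution, then $U=H_A$ at every minimizer of $U$. Since $U\le H_A$ everywhere, the last assertion follows. $\square$

### 2.1. A First Example

**Example 2.2.** Let $a_1=(3,1)$, $a_2=(-3,1)$, $b=0$, and $e=(0,1)$. Then $U(\lambda)=2+8(\lambda_1-\lambda_2)^2$, and its only minimizer has $\lambda^\top Ae=\sqrt2>0$. Hence $\gamma=2$ is not attained.

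Indeed, the rows $(\pm3,-\eta)$ with $\eta>0$ confine the follower to the cone $\eta y_2\ge3|y_1|$, at a cost of $2(1+\eta)^2$. At $\eta=0$, the cone becomes the whole line $y_1=0$, and the follower leaves the target. $\diamond$

### 2.2. Irreparability

A *perturbation* of (1) is a triple $(\rho,\alpha,\tilde e)$. Here $\rho$ is a real function of $x$, the map $\alpha$ sends the space of leader decisions into itself, and $\tilde e$ is a unit vector. Its *size* is

$$\max\{\|\rho\|_\infty,\ \operatorname{Lip}\rho,\ \|\alpha\|_\infty,\ \operatorname{Lip}\alpha,\ \|\tilde e-e\|\},$$

and the perturbed problem reads

$$\min_x\ \|x\|^2+\rho(x)\quad\text{s.t.}\quad 0\in S_{\tilde e}(x+\alpha(x)).\tag{4}$$

Following Daniilidis et al. (2026, Definition 4.1), we call (1) *irreparable* if (4) has no solution for every perturbation of sufficiently small size. The map $\alpha$ includes changes of the coefficients and relaxations of the right-hand sides.

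**Proposition 2.3.** *If every minimizer $\lambda$ of $U$ satisfies $\lambda^\top Ae>0$, then (1) is irreparable.*

*Proof.* Consider a perturbation of size $\varepsilon\le\frac12$. The map $x\mapsto\xi=x+\alpha(x)$ is a bijection. Its inverse is $\xi\mapsto\xi+\hat\alpha(\xi)$ with $\|\hat\alpha\|_\infty\le\varepsilon$ and $\operatorname{Lip}\hat\alpha\le2\varepsilon$. Thus (4) amounts to minimizing $\|\xi\|^2+\hat\rho(\xi)$ subject to $0\in S_{\tilde e}(\xi)$. On the ball of radius $R$, both $|\hat\rho|$ and its Lipschitz constant are at most $C\varepsilon(1+R)$, for an absolute constant $C$. In particular, (4) is feasible and has a finite infimum.

Suppose that perturbations of size $\varepsilon_j\to0$, with cost vectors $e_j$, have solutions $\xi_j$. Let $U_j$ be the function $U$ for $e_j$. Then $U_j\to U$ uniformly, so the $\xi_j$ are bounded and $\limsup\|\xi_j\|^2\le\gamma$.

Choose $(\lambda_j,t_j)$ as in (2). Since $U_j(\lambda_j)\le\|\xi_j\|^2$, every cluster point of $(\lambda_j)$ minimizes $U$. Hence $\lambda_j^\top Ae_j\ge\delta$ for some $\delta>0$ and all large $j$.

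Now add $\eta\lambda_je_j^\top$ to the matrix part of $\xi_j$, where $0<\eta<t_j$. Condition (2) remains true with $t_j-\eta$ in place of $t_j$. The objective changes by

$$\eta\big(-2t_j-2\lambda_j^\top Ae_j+\eta+O(\varepsilon_j)\big),$$

which is negative for large $j$. This contradicts optimality. $\square$

**Remark 2.4.** Restricting $x$ to a closed ball of radius larger than $\sqrt\gamma$ affects neither proposition. Indeed, perturbations extend from the ball by projection, and for small perturbations all nearly optimal points lie in its interior. Non-attainment is therefore not caused by a lack of compactness. For $b=0$, the same proofs apply if the right-hand side is frozen, so that $x$ and $\alpha$ act on the matrix only.

## 3. THE STRUCTURE OF MINIMIZERS FOR GAUSSIAN DATA

The following hypothesis is in force from now on.

**Assumption 3.1.** The entries of $A$ are independent standard normal variables, $b$, $e$, and $Y$ are deterministic, and $q\ge2$.

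Let $p(m,q,b)$ be the probability that (1) has no solution. By Proposition 2.1 and rotational invariance, it depends neither on $Y$ nor on $e$.

For $\emptyset\ne I\subseteq[m]$ with $|I|\le q$, we set

$$E_I:=\{M\in\mathbb R^{m\times q}:\ H_M\text{ has a minimizer with support } I\}.$$

This set is semi-algebraic and invariant under right multiplication by orthogonal matrices. We will repeatedly use one observation. The function $c$ is constant on the points of $\Lambda$ with support $I$, and local minimizers of a Rayleigh quotient are global. Therefore:

> $(*)$ If $\lambda$ is a local minimizer of $c(\cdot)+\|M^\top\cdot\|^2$ on $\Lambda$ with support $I$, then $\lambda_I$ is an eigenvector of $M_IM_I^\top$ for its smallest eigenvalue.

Here $M$ may have any number of columns.

**Lemma 3.2.** *For almost every $M\in\mathbb R^{m\times q}$, all minimizers $\lambda$ of $H_M$ give the same vector $z(M):=M^\top\lambda$. If $z(M)\neq0$, the minimizer is unique. Moreover,*

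$$\sum_{1\le|I|\le q}\mathbb P(A\in E_I)=\mathbb P(z(A)\neq0).\tag{5}$$

*Proof.* The function $M\mapsto\min H_M$ is locally Lipschitz and hence differentiable almost everywhere. Each minimizer $\lambda$ provides a smooth majorant that touches it at $M$. At a point of differentiability, the gradient thus equals $2\lambda(M^\top\lambda)^\top$ for every minimizer. If this matrix is zero, then $M^\top\lambda=0$ for all of them. Otherwise, it determines the nonnegative unit vector $\lambda$.

For almost every $M$, any $q$ or fewer rows are independent. By $(*)$, we then have $z(M)\ne0$ exactly when the support has at most $q$ elements. This yields (5). $\square$

**Proposition 3.3.** *Almost surely, if (1) has no solution, then $e^\top z(A)>0$ and (1) is irreparable. In particular, $p(m,q,b)$ is also the probability of irreparability, and*

$$p(m,q,b)\le\tfrac12\,\mathbb P(z(A)\ne0).$$

*Proof.* Suppose that there is no solution, and let $\lambda$ minimize $H_A$, with support $I$.

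If $z(A)=0$, then $|I|>q$. The rows in $I$ span $\mathbb R^q$ and have a strictly positive linear dependence, so they span $\mathbb R^q$ positively. Hence there are $\mu\in\Lambda$ and $t>0$ with $\operatorname{supp}\mu\subseteq I$ and $A^\top\mu=-te$. Then $U(\mu)=c(\mu)\le c(\lambda)=\min H_A=\min U$ and $\mu^\top Ae<0$, which contradicts Proposition 2.1.

Thus $z(A)\neq0$, the point $\lambda$ is the only minimizer of $U$, and $e^\top z(A)\ge0$. Since $z(AO)=O^\top z(A)$ for orthogonal $O$, the direction of $z(A)$ is uniformly distributed given $z(A)\neq 0$. So $e^\top z(A)=0$ has conditional probability zero, and $e^\top z(A)>0$ has conditional probability $\frac12$. It remains to apply Proposition 2.3. $\square$

The next lemma uses the sign symmetry behind the theorem of Wendel (1962). A *sign matrix* is an $m\times m$ diagonal matrix with diagonal entries $\pm1$.

**Lemma 3.4.** *Let $b=0$ and $1\le|I|\le q$. For almost every $M$, at most two sign matrices $D$ satisfy $DM\in E_I$. Consequently, $\mathbb P(A\in E_I)\le2^{1-m}$.*

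*Proof.* For almost every $M$, the smallest eigenvalue of $M_IM_I^\top$ is simple and positive. Let $v$ be a unit eigenvector for it and put $u=M_I^\top v$. Almost everywhere, we also have $(Mu)_i\neq0$ for all $i\notin I$.

Suppose that $DM\in E_I$, with minimizer $\lambda$. By $(*)$, $(D\lambda)_I=\sigma v$ for some $\sigma\in\{\pm1\}$. As $\lambda_I>0$, the sign $\sigma$ determines $D_{ii}$ for $i\in I$. For $i\notin I$, the first-order condition for increasing $\lambda_i$ reads $\sigma D_{ii}(Mu)_i\ge0$. So $\sigma$ determines these entries as well. The probability bound follows because $DA$ has the same law as $A$. $\square$

## 4. A CHANGE OF MEASURE

We now bound the probability that a solution exists. Take $e$ to be the last unit vector, put $n=q-1$, and write $A=[A'\ \ g]$ with $g\in\mathbb R^m$. Then

$$U(\lambda)=c(\lambda)+\|A'^\top\lambda\|^2+(g^\top\lambda)_+^2 .$$

Let $\mathcal A_I$ be the event that $U$ has a minimizer $\lambda$ with support $I$ and $g^\top\lambda<0$. By Proposition 2.1, Problem (1) is solvable exactly on the union of these events.

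### 4.1. Removing One Gaussian Coordinate

Fix $I$ with $1\le k:=|I|\le n$. Let $\tau_1<\dots<\tau_k$ be the eigenvalues of $A_I'A_I'^\top$. Let $v\in\mathbb R^m$ be the unit eigenvector for $\tau_1$, extended by zeros, whose first nonzero coordinate is positive. We define

$$\zeta:=g^\top v,\qquad \hat A^I:=[A'\ \ g-\zeta v].$$

**Lemma 4.1.** *For every $\theta\ge0$,*

$$\mathbb P(\mathcal A_I,\ \tau_1\ge\theta^2n)\le\tfrac12\,\mathbb P(\hat A^I\in E_I,\ \tau_1\ge\theta^2n).$$

*Proof.* On $\mathcal A_I$, the minimizer $\lambda$ has $g^\top\lambda<0$, so it is a local minimizer of $c(\cdot)+\|A'^\top\cdot\|^2$. By $(*)$, we get $\lambda=v\ge0$ and $\zeta<0$. For every $\mu\in\Lambda$, we have $v^\top\mu\ge0$ and hence $(g-\zeta v)^\top\mu\ge g^\top\mu$. It follows that

$$H_{\hat A^I}(\mu)\ge U(\mu)\ge U(v)=H_{\hat A^I}(v).$$

Thus $\mathcal A_I$ implies both $\hat A^I\in E_I$ and $\zeta<0$. Given $A'$, the variable $\zeta$ is standard normal and independent of $g-\zeta v$. It is therefore independent of $\hat A^I$, which determines $\tau_1$. $\square$

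### 4.2. The Likelihood Ratio

Let $h_2,\dots,h_k$ be standard normal variables, independent of each other and of the $\tau_j$. Put

$$L:=\sqrt{\frac{\tau_1}{n}}\Big(1+\sum_{j=2}^k\frac{h_j^2}{\tau_j-\tau_1}\Big),\qquad \Delta(k,n):=\mathbb E(1-L)_+ .\tag{6}$$

**Lemma 4.2.** *Let $f\ge0$ be a measurable function on $\mathbb R^{m\times q}$ that is invariant under right multiplication by orthogonal matrices and satisfies $f\le1$ almost everywhere. Then:*

- *(a) $\mathbb Ef(\hat A^I)\le\mathbb Ef(A)+\Delta(k,n)$.*
- *(b) $\mathbb E\big[f(\hat A^I)\mathbf 1\{\tau_1\ge\theta^2n\}\big]\le\theta^{-1}\,\mathbb Ef(A)$ for every $\theta>0$.*

*Proof.* Multiply $\hat A^I$ from the right by an independent Haar orthogonal matrix, which does not change $f$. The block of rows in $I$ then has a law that is orthogonally invariant on both sides. The other rows are standard Gaussian and independent of this block. The same is true for $A$. Hence there is a single function $\bar f$ such that both $\mathbb Ef(A)$ and $\mathbb Ef(\hat A^I)$ are expectations of $\bar f$, evaluated at the squared singular values of the respective block.

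For $\hat A^I$, these are $\tau_1$ and the eigenvalues of $\operatorname{diag}(\tau_2,\dots,\tau_k)+hh^\top$. The smallest of them is $\tau_1$.

For a standard Gaussian $k\times\nu$ matrix with $k\le\nu$, the ordered squared singular values have the density

$$Z_{k,\nu}^{-1}\prod_i\sigma_i^{(\nu-k-1)/2}\exp(-\sigma_i/2)\prod_{i<j}(\sigma_j-\sigma_i),\tag{7}$$

where $Z_{k,\nu}=2^{k\nu/2}\pi^{-k/2}\prod_{i=1}^k\Gamma(\frac{\nu-i+1}2)\Gamma(\frac i2)$; see Edelman (1988). As in that paper, we split off the factors containing $\sigma_1$. The remaining ones form (7) for the size $(k-1)\times(\nu-1)$.

So the spectrum has the law of $(\xi,\operatorname{spec}GG^\top)$, where $\xi>0$ and $G\in\mathbb R^{(k-1)\times(\nu-1)}$ have the density

$$\pi_\nu(\xi,G)=C_\nu\,\xi^{(\nu-k-1)/2}\exp(-\xi/2)\det(GG^\top-\xi\,\mathrm{Id})\,\mathbf 1\{GG^\top\succ\xi\,\mathrm{Id}\}$$

with respect to Lebesgue measure times standard Gaussian measure. The constant is

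$$C_\nu=\frac{Z_{k-1,\nu-1}}{Z_{k,\nu}}=\frac{\sqrt\pi\;2^{-(k+\nu-1)/2}}{\Gamma(\nu/2)\,\Gamma(k/2)}.$$

For $k=1$, the matrix $G$ is empty and the determinant equals one.

Now write $G=[G'\ \ h]\in\mathbb R^{(k-1)\times n}$. Let $P$ be the law with density $\pi_q(\xi,G)$ and $Q$ the law with density $\pi_n(\xi,G')$. Then $(\xi,\operatorname{spec}GG^\top)$ describes the block of $A$ under $P$, and the block of $\hat A^I$ under $Q$.

Wherever $\pi_n>0$, we also have $\pi_q>0$, so $\bar f\le1$ holds almost surely under both laws. On this set, the matrix determinant lemma gives

$$\frac{\pi_q}{\pi_n}=\frac{C_q}{C_n}\sqrt\xi\,\Big(1+h^\top(G'G'^\top-\xi\,\mathrm{Id})^{-1}h\Big).$$

The quotient $C_n/C_q=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ is the mean norm of a standard Gaussian vector in $\mathbb R^n$, so it is at most $\sqrt n$. Under $Q$, the ratio $\pi_q/\pi_n$ is therefore bounded below by a variable with the law of $L$. Hence

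$$\int\bar f\,dQ-\int\bar f\,dP\le\int\bar f\,\Big(1-\frac{\pi_q}{\pi_n}\Big)\,dQ\le\Delta(k,n),$$

which is (a). Statement (b) follows from $\pi_n\le\pi_q/\theta$ on $\{\xi\ge\theta^2n\}$. $\square$

### 4.3. An Estimate at the Edge of the Spectrum

When $k/n$ does not tend to zero, the factor $\sqrt{\tau_1/n}$ in (6) stays away from one. We show that the second factor compensates for this. To reach the critical window, the argument must also cover $k/n\to1$.

We use two published results.

- **Gordon's bounds** (Davidson and Szarek 2001, Theorem II.13 and its proof). The smallest singular value $s_1$ of a standard Gaussian $k\times n$ matrix with $k\le n$ satisfies, for $t>0$,
$$\mathbb Es_1\ge\sqrt n-\sqrt k,\qquad \mathbb P(s_1\le\sqrt n-\sqrt k-t)\le\exp(-t^2/2).\tag{8}$$
- **The Brascamp–Lieb inequality** (Brascamp and Lieb 1976, Theorem 4.1, in its usual form for convex domains). If $\exp(-V)$ is a probability density on an open convex set and $\nabla^2V\succ0$, then $\operatorname{Var}\varphi\le\mathbb E\langle(\nabla^2V)^{-1}\nabla\varphi,\nabla\varphi\rangle$ for every square-integrable $C^1$ function $\varphi$.

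The recursion (11) below is the standard integration-by-parts identity of random matrix theory. For $\bar\kappa\in(0,1)$, its limit encodes the negative moments of the Marchenko–Pastur law.

**Lemma 4.3.** *We have $\Delta(k,n)\to0$ as $n-k\to\infty$, uniformly in $k\ge1$.*

*Proof.* It suffices to treat sequences with $d:=n-k\to\infty$ and $\kappa:=\sqrt{k/n}\to\bar\kappa\in[0,1]$. Put

$$\omega:=(\sqrt n-\sqrt k)^2=n(1-\kappa)^2,\qquad T_r:=\sum_{j=1}^k\tau_j^{-r},\qquad u_r:=(1-\kappa)\,\omega^{r-1}T_r .$$

By (7), each fixed negative moment of $\tau_1$ is finite once $d$ is large.

*Claim 1: For every $\varepsilon>0$, $\mathbb P(\tau_1\ge(1-\varepsilon)\omega)\to1$. Moreover, for fixed $r\ge1$ and large $d$,*

$$\operatorname{Var}u_r\le\frac{4r^2}{d-4r^2}(\mathbb Eu_r)^2.\tag{9}$$

On the convex cone $0<s_1<\dots<s_k$, the singular values $s_j=\sqrt{\tau_j}$ have a density proportional to $\exp(-V)$, where

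$$V=\sum_j\big(s_j^2/2-d\log s_j\big)-\sum_{i<j}\big(\log(s_j-s_i)+\log(s_j+s_i)\big).$$

Since $\nabla^2V\succeq\operatorname{diag}(d/s_j^2)$, the Brascamp–Lieb inequality yields

$$\operatorname{Var}\varphi\le\frac1d\,\mathbb E\sum_j(s_j\,\partial_j\varphi)^2.\tag{10}$$

For $\varphi=s_1$, this gives $\operatorname{Var}s_1\le(\mathbb Es_1)^2/(d-1)$. Together with (8), it proves the first assertion. For $\varphi=T_r$, it gives $\operatorname{Var}T_r\le4r^2\,\mathbb ET_{2r}/d\le4r^2\,\mathbb ET_r^2/d$, and (9) follows.

*Claim 2: For each $r\geq 1$, $u_r$ converges in $L^2$ to a constant $\ell_r\ge0$, and $\sum_{r\ge1}\ell_r\ge\bar\kappa$.*

Multiply the density (7), with $\nu=n$, by the vector field $(\tau_j^{-r})_j$, where $r\ge0$, and integrate the divergence. For $d>2r+1$, the boundary terms vanish, and we obtain

$$\mathbb E\Big[\Big(\frac{d-1}2-r\Big)T_{r+1}-\frac12T_r+\sum_{i<j}\frac{\tau_i^{-r}-\tau_j^{-r}}{\tau_i-\tau_j}\Big]=0 .$$

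The last sum equals $\frac12\big(rT_{r+1}-\sum_{a=1}^rT_aT_{r+1-a}\big)$. Therefore, with $T_0=k$,

$$(d-1-r)\,\mathbb ET_{r+1}=\mathbb ET_r+\sum_{a=1}^r\mathbb E[T_aT_{r+1-a}].\tag{11}$$

As $d=n(1-\kappa)(1+\kappa)$, this means that $\mathbb Eu_1=\frac{d}{d-1}\cdot\frac{\kappa^2}{1+\kappa}$ and, for $r\ge1$,

$$(1+\kappa)\,\frac{d-1-r}{d}\,\mathbb Eu_{r+1}=(1-\kappa)\,\mathbb Eu_r+\sum_{a=1}^r\mathbb E[u_au_{r+1-a}].$$

By induction and (9), we get $u_r\to\ell_r$ in $L^2$, where

$$(1+\bar\kappa)\ell_1=\bar\kappa^2,\qquad(1+\bar\kappa)\ell_{r+1}=(1-\bar\kappa)\ell_r+\sum_{a=1}^r\ell_a\ell_{r+1-a}.$$

If $\Sigma:=\sum_r\ell_r$ is infinite, there is nothing to prove. Otherwise, summing these equations gives $(1+\bar\kappa)\Sigma=\bar\kappa^2+(1-\bar\kappa)\Sigma+\Sigma^2$. This is $(\Sigma-\bar\kappa)^2=0$.

*Conclusion.* Put $w_{r,j}:=(1-\kappa)\omega^{r-1}\tau_j^{-r}$, so that $\sum_jw_{r,j}=u_r$. We have $(1-\kappa)/\omega=(1+\kappa)/d\le2/d$. By Claim 1, the largest weight $w_{r,1}$ thus tends to zero in probability.

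Given the $\tau_j$, the sum $\sum_{j\ge2}h_j^2w_{r,j}$ has mean $u_r-w_{r,1}$ and variance at most $2w_{r,1}u_r$. By Claim 2, it converges to $\ell_r$ in probability. Expanding $1/(\tau_j-\tau_1)$ in a geometric series, we find for every fixed $R$ that

$$L\ge\sqrt{\frac{\tau_1}\omega}\,\Big(1-\kappa+\sum_{r=1}^R\Big(\frac{\tau_1}\omega\Big)^{r-1}\sum_{j\ge2}h_j^2w_{r,j}\Big).$$

For every $\varepsilon>0$, the right-hand side exceeds $1-\bar\kappa+\sum_{r\le R}\ell_r-\varepsilon$ with probability tending to one. Letting $R$ grow and using Claim 2, we get $(1-L)_+\to0$ in probability. This variable lies in $[0,1]$, so its mean tends to zero. $\square$

## 5. THE PROBABILITY OF IRREPARABILITY

### 5.1. Binding Constraints

We write

$$W(m,q):=2^{-m}\sum_{j=0}^{q-1}\binom mj=\mathbb P\big(\mathrm{Bin}(m,\tfrac12)<q\big).$$

By Wendel (1962), the convex hull of $N$ independent standard Gaussian vectors in $\mathbb R^q$ misses the origin with probability $W(N-1,q)$.

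**Theorem 5.1.** *Let Assumption 3.1 hold and let $b=0$. Then the target is not optimal for the unchanged follower with probability $W(m,q)$. The probability $p(m,q,0)$ that (1) is irreparable satisfies*

$$\lim_{q\to\infty}\ \sup_{m\ge1}\ \Big|p(m,q,0)-\tfrac12W(m,q)\Big|=0 .$$

*Proof.* We proceed through three claims.

*Claim 1: $\mathbb P(z(A)\ne0)=W(m-1,q)$ and $\mathbb P(0\notin S_e(0))=W(m,q)$.*

Since $c\equiv0$, we have $z(A)\neq0$ exactly when $0\notin\operatorname{conv}\{a_1,\dots,a_m\}$. This gives the first formula.

Next, $0\in S_e(0)$ means that $-e\in\operatorname{cone}\{a_1,\dots,a_m\}$. By rotational invariance, we may replace $e$ with an independent standard Gaussian vector $a_0$. The condition is then almost surely equivalent to $0\in\operatorname{conv}\{a_0,\dots,a_m\}$. Indeed, if the origin already lies in $\operatorname{conv}\{a_1,\dots,a_m\}$, these vectors almost surely span $\mathbb R^q$ positively. This gives the second formula.

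*Claim 2: For $1\le|I|\le n$, we have $\mathbb P(\mathcal A_I)\le\frac12\mathbb P(A\in E_I)+2^{-m}\Delta(|I|,n)$.*

Let $f(M)$ be one half of the number of sign matrices $D$ with $DM\in E_I$. By Lemma 3.4, $f$ satisfies the hypotheses of Lemma 4.2. The laws of $A$ and $\hat A^I$ are both invariant under sign changes of rows. Hence

$$\mathbb Ef(A)=2^{m-1}\mathbb P(A\in E_I),\qquad\mathbb Ef(\hat A^I)=2^{m-1}\mathbb P(\hat A^I\in E_I).$$

The claim follows from Lemma 4.2(a) and Lemma 4.1 with $\theta=0$.

*Claim 3: With $\mathcal R:=\sum_{k=1}^{\min\{m,n\}}2^{-m}\binom mk\Delta(k,n)$, we have*

$$W(m,q)-\tfrac12W(m-1,q)-\mathcal R\ \le\ p(m,q,0)\ \le\ \tfrac12W(m-1,q).\tag{12}$$

The upper bound is Proposition 3.3. For the lower bound, suppose first that $\mathcal A_I$ occurs with $|I|>n$. By $(*)$, the minimizer satisfies $A'^\top\lambda=0$. Since $g^\top\lambda<0$, it follows that $0\in S_e(0)$. Consequently, by (5) and Claims 1 and 2,

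$$1-p(m,q,0)\le1-W(m,q)+\sum_{1\le|I|\le n}\mathbb P(\mathcal A_I)\le1-W(m,q)+\tfrac12W(m-1,q)+\mathcal R .$$

*Conclusion.* Every atom of $\mathrm{Bin}(N,\frac12)$ is at most $1/\sqrt{N+1}$. Thus

$$0\le W(m-1,q)-W(m,q)=\tfrac12\mathbb P\big(\mathrm{Bin}(m-1,\tfrac12)=q-1\big)\le q^{-1/2},$$

because the probability vanishes for $m<q$. For the same reason, and since $\Delta\le1$, every integer $1\le J<n$ gives

$$\mathcal R\le\sup_{n'-k\ge J}\Delta(k,n')+\frac{J}{\sqrt{n-J}}.$$

Neither bound depends on $m$. We let $q\to\infty$ and then $J\to\infty$, and apply Lemma 4.3 and (12). $\square$

The central limit theorem now gives the transition. Let $\Phi$ be the standard normal distribution function.

**Corollary 5.2.** *Let Assumption 3.1 hold, let $b=0$, and let $m=m(q)$. As $q\to\infty$,*

$$p(m,q,0)\to\begin{cases}\frac12,&\text{if }\limsup m/q<2,\\[2pt] \frac12\Phi(-t),&\text{if }(m-2q)/\sqrt{2q}\to t\in\mathbb R,\\[2pt] 0,&\text{if }\liminf m/q>2.\end{cases}$$

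In the last regime, the target is usually optimal already. Whenever $W(m,q)$ stays away from zero, the probability of irreparability *given that an explanation is needed* tends to $\frac12$.

The partition of Daniilidis et al. (2026, Section 3) classifies leader decisions by the follower's implicit equalities and their rank. We can identify the cell in which the infimum is lost.

**Proposition 5.3.** *Let Assumption 3.1 hold and let $b=0$. Almost surely, if (1) has no solution, there is a matrix $B^*$ such that the following holds along every minimizing sequence: the follower's matrix converges to $B^*$, and the norm of the follower's multipliers tends to infinity. The implicit equalities of $B^*y\le0$ form a set $I$ with $\operatorname{rank}B^*_I=|I|-1$. For every $k$,*

$$\mathbb P(\text{no solution and }|I|=k)\le2^{-m}\binom mk .$$

*Proof.* Let $\lambda$ be the unique minimizer of $U$ and $H_A$, let $I$ be its support, and put $z=A^\top\lambda$ and $B^*=A-\lambda z^\top$.

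Take a minimizing sequence, with $(\lambda_j,t_j)$ as in (2). By (3) and $e^\top z>0$, we have $\lambda_j\to\lambda$ and $t_j\to0$, so the multipliers diverge. Every cluster point $B$ of the matrices satisfies $B^\top\lambda=0$ and $\|B-A\|\le\|z\|$, which forces $B=B^*$.

Since $\lambda^\top B^*=0$, the rows in $I$ are implicit equalities. By $(*)$, $(B^*z)_i=0$ for $i\in I$. For $i\notin I$, the proof of Lemma 3.4 shows that $(B^*z)_i=a_i^\top z>0$. So $y=-z$ is feasible and satisfies all other inequalities strictly. The matrix $B_I^*=(\mathrm{Id}-\lambda_I\lambda_I^\top)A_I$ has rank $|I|-1$.

Finally, rotational invariance and Lemma 3.4 give $\mathbb P(A\in E_I,\ e^\top z>0)=\frac12\mathbb P(A\in E_I)\le2^{-m}$ for each $I$. $\square$

Thus, in a typical irreparable instance, $m/2+O(\sqrt m)$ inequalities turn into equalities at once.

### 5.2. General Right-Hand Sides

For general $b$, the leader must also pay for making constraints binding. Lemma 3.4 is no longer available, but Lemma 4.2(b) suffices when the optimal supports are small. Put $b_*:=\min_ib_i$.

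**Theorem 5.4.** *Let Assumption 3.1 hold and let $q\to\infty$, with $m$ and $b$ depending on $q$. Suppose that one of the following conditions is satisfied:*

- *(i) $m=o(q)$, and $b$ is arbitrary;*
- *(ii) $m=O(q)$ and $b_*\to\infty$;*
- *(iii) $b_*>0$ and $\log(3m)=o(\min\{q,b_*^2\})$.*

*Then the probability $p(m,q,b)$ that (1) is irreparable tends to $\frac12$.*

*Proof.* Put $k=m$ in case (i), and $k=\min\{m,1+\lfloor2q/b_*^2\rfloor\}$ in the other cases. In all three cases, $k\log(3m/k)=o(q)$. In particular, $k=o(q)$ and $\log\binom mk=o(q)$.

With probability tending to one, every minimizer of $U$ has at most $k$ positive coordinates. This is trivial in case (i). In the other cases, choose $i$ with $b_i=b_*$ and compare a minimizer $\lambda$ with the $i$-th unit vector. We obtain

$$|\operatorname{supp}\lambda|\,b_*^2\le U(\lambda)\le b_*^2+\|a_i\|^2,$$

and $\|a_i\|^2\le2q$ holds with probability at least $1-2/q$.

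Fix $\theta\in(0,1)$. Deleting rows cannot decrease the smallest eigenvalue of $A_I'A_I'^\top$. By (8), the probability that this eigenvalue is below $\theta^2n$ for some $I$ with $|I|\le k$ is therefore, for large $q$, at most

$$\binom mk\exp\Big(-\tfrac12\big((1-\theta)\sqrt n-\sqrt k\big)^2\Big)=o(1).$$

Now apply Lemma 4.1, then Lemma 4.2(b) to the indicator function of $E_I$, and finally (5). This gives

$$1-p(m,q,b)\le o(1)+\frac1{2\theta}\sum_{1\le|I|\le k}\mathbb P(A\in E_I)\le o(1)+\frac1{2\theta}.$$

Letting $\theta\to1$ yields $\liminf p(m,q,b)\ge\frac12$. The reverse bound is Proposition 3.3. $\square$

**Remark 5.5.** The rows of $A$ have norm close to $\sqrt q$, so a slack of $\sqrt q$ places a hyperplane at distance about one from the target. Case (ii) needs far less. For $m=3q$, it covers systems $Ay\le b$ that, with probability tending to one, define a bounded polytope with the target in its interior.

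## 6. CONCLUSION

Irreparability is common among Gaussian counterfactual problems with a single target point and Frobenius cost. With binding constraints, it occurs asymptotically in one half of the instances that need an explanation, up to and throughout the critical window around $m=2q$. The limit $\frac12$ persists for general right-hand sides under the conditions of Theorem 5.4.

We have not obtained a rate of convergence. We also do not know the limit when $m$ is proportional to $q$ and the slacks are of order one, since neither the sign argument nor the small-support argument applies there. Other norms, non-Gaussian coefficients, and desired sets larger than a point remain open as well.
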